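# Optimal sample complexity of stochastic optimization with upper-$\mathcal C^2$ objectives via a variance-reduced SQP method

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many scenario evaluations are needed to find an $\epsilon$-stationary point of an expectation of upper-$\mathcal C^2$ functions of $n$ variables. In a two-stage program, this is the number of second-stage problems that must be solved. Subgradients of such functions are discontinuous, so the usual theory of variance reduction does not apply, and minibatch methods need $O(\epsilon^{-4})$ evaluations. We give a sequential quadratic programming (SQP) method that needs $\tilde O(\sqrt n\,\epsilon^{-3})$ evaluations when the noise is bounded. If the noise has only a bounded $p$-th moment, it needs $O(n^{(p-2)/(2p-2)}\epsilon^{-3-1/(p-1)})$. The same rates hold with smooth nonlinear equality and inequality constraints under the linear independence constraint qualification. We also prove lower bounds for randomized algorithms, valid once $n$ is at least polylogarithmic in the other parameters. For bounded noise they match up to a squared logarithm. For finite $p$ they match up to a constant in the standard streaming model.

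## 1. Introduction

This paper concerns the problem

$$
\begin{aligned}
\underset{x\in\mathbb R^n}{\text{minimize}}\quad & f(x)=\mathbb E[F(x,\xi)]\\
\text{subject to}\quad & c_i(x)=0,\ i\in\mathcal E,\qquad c_i(x)\ge 0,\ i\in\mathcal I,
\end{aligned}\tag{1.1}
$$

where the finitely many functions $c_i$ have Lipschitz gradients. Each $F(\cdot,\xi)$ is upper-$\mathcal C^2$ with modulus $\rho$, meaning that $F(\cdot,\xi)-\frac\rho2\|\cdot\|^2$ is concave. The main examples are recourse functions of two-stage programs whose stages are coupled through a smooth term, such as regularized security-constrained power flow models [20]. There, evaluating $F(x,\xi)$ and one subgradient requires a second-stage solve. The number of evaluations is therefore the natural measure of cost.

Wang and Petra [20] analyze a line search SQP method for deterministic upper-$\mathcal C^2$ problems and derive local rates from the Kurdyka–Łojasiewicz property. Their method evaluates every scenario at every iteration. Wang, Aravena and Petra [19] allow sampling and prove subsequential convergence as the sample sizes grow. See [3, 15] for related work on upper-$\mathcal C^2$ integrands and nonconvex recourse.

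To our knowledge, the best sample bound available for this class is $O(\epsilon^{-4})$. It follows from the argument of Ghadimi and Lan [11], which needs only a quadratic upper model. For smooth scenarios, variance reduction improves the bound to $O(\epsilon^{-3})$ [9, 21], which is optimal in high dimension [1]. Variance-reduced methods for difference-of-convex programs [6, 14, 16] assume for their complexity bounds that the concave part is smooth, and Chayti and Jaggi [6] list nonsmooth concave parts as an open case. For general Lipschitz functions, $O(\delta^{-1}\epsilon^{-3})$ samples produce a small average of gradients over a ball of radius $\delta$ [7]. This is again $\epsilon^{-4}$ when $\delta$ is of order $\epsilon$.

We show that variance reduction is possible without smoothness, and we determine how much it can gain. Let $\Delta$ bound the initial objective gap, and let $G$ bound the $L^p$ norm of the subgradient noise, where $2\le p\le\infty$. Put

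$$
\Gamma=\frac G\epsilon,\qquad T=\frac{\rho\Delta}{\epsilon^2},\qquad \vartheta=\frac{p-2}{p-1},\qquad \mathcal L=\log(2+\Gamma+T),
$$

with $\vartheta=1$ for $p=\infty$, and define

$$
\mathcal N_p=\Gamma^2+T\,\Gamma^2\min\Big\{1,\Big(\frac{\sqrt n}{\Gamma}\Big)^{\vartheta}\Big\}.\tag{1.2}
$$

Our results are as follows.

- $O(\min\{p,\mathcal L\}^2\mathcal N_p)$ evaluations suffice. Nonlinear constraints change only the problem constants (Theorems 3.6 and 4.2).
- Even without constraints, $\Omega(\mathcal N_p)$ evaluations are necessary for algorithms that draw a fresh scenario in each round, and $\Omega(\mathcal N_\infty)$ are necessary for all algorithms. This holds once $n\gtrsim\mathcal L^2$, $\Gamma^2\gtrsim\mathcal L$ and $T\ge8$ (Theorem 5.1).

Minibatch sampling costs $T\Gamma^2$, so the last factor in (1.2) is the gain from variance reduction. There is a gain precisely when $p>2$ and $n\ll G^2/\epsilon^2$. Neither condition appears in the smooth theory.

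The upper bound rests on one observation. A large jump in the subgradient of a scenario signals a nearby concave kink. A random step then lowers that scenario below its quadratic model by an amount proportional to the jump. The objective is bounded below, so the jumps must be small on average along the iterates (Lemma 3.4).

Several tools are borrowed. Random perturbation is a standard way to exploit negative curvature [13]. Our estimator is of the nested, binary tree type of [2, 21]. Squared slack variables are classical [8]; we add a concave term that enforces the signs of the multipliers. The lower bound builds on the chain functions of [5] and the rare informative samples of [1]. Spreading a weak signal over all scenarios is in the spirit of [17], and our reuse of variables resembles the pebbling in [12]. For exact gradients, low-dimensional lower bounds are known [4, 10], and we claim no new result in that case.

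Section 2 fixes the assumptions and the oracle model. Section 3 presents and analyzes the algorithm for equality constraints, and Section 4 adds inequalities. Section 5 proves the lower bounds. Section 6 applies the results to two-stage programs.

## 2. Background and notations

We write $\|\cdot\|$ for the Euclidean and spectral norms, $[a]_+=\max\{a,0\}$, and $\bar\partial$ for the Clarke subdifferential. The letter $C$ denotes absolute constants that may change from line to line. An *oracle call* at $(x,\xi)$ returns $F(x,\xi)$ and a vector $g(x,\xi)$.

**Assumption 2.1.** The maps $F$ and $g$ are jointly measurable, and are integrable in $\xi$ for each $x$. For all $x,y,\xi$,

$$
D(y,x;\xi):=F(x,\xi)+g(x,\xi)^T(y-x)+\tfrac\rho2\|y-x\|^2-F(y,\xi)\ \ge\ 0.\tag{2.1}
$$

Inequality (2.1) says that $F(\cdot,\xi)-\frac\rho2\|\cdot\|^2$ is concave and that $g(x,\xi)\in\bar\partial F(x,\xi)$. See [18, Theorem 10.33] for the relation to the local definition of upper-$\mathcal C^2$. The selection $g$ is arbitrary. Taking expectations in (2.1) shows that $\bar g(x):=\mathbb E[g(x,\xi)]$ belongs to $\bar\partial f(x)$.

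**Assumption 2.2.** For every $x$, the random variable $\|g(x,\xi)-\bar g(x)\|$ has $L^p$ norm at most $G$.

**Lemma 2.3.** For all $x,y,z,\xi$,

$$
\big(g(y,\xi)-g(x,\xi)\big)^T(z-y)\le D(y,x;\xi)+D(z,y;\xi)+\rho\,(y-x)^T(z-y).
$$

*Proof.* By expanding (2.1), the right side minus the left side equals $D(z,x;\xi)\ge0$. ∎

Let $v(x)=\sum_{i\in\mathcal E}|c_i(x)|+\sum_{i\in\mathcal I}[-c_i(x)]_+$ and $\Omega=\{x:v(x)=0\}$. We call $x$ an *$\epsilon$-KKT point* if there are multipliers $\lambda_i$ with

$$
\Big\|\bar g(x)-\sum_{i\in\mathcal E\cup\mathcal I}\lambda_i\nabla c_i(x)\Big\|\le\epsilon,\qquad v(x)\le\epsilon,\qquad \lambda_i\ge0,\ \ |\lambda_ic_i(x)|\le\epsilon\quad(i\in\mathcal I).\tag{2.2}
$$

We consider two classes of randomized algorithms. A *streaming* algorithm works in rounds. In each round it chooses finitely many points, a fresh scenario is drawn, and the oracle is called at those points with that scenario. This is the model of [1]. An *unrestricted* algorithm may call the oracle at any pairs $(x,\xi)$ that it chooses adaptively. In particular, it may revisit scenarios.

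## 3. Variance-reduced SQP algorithm

In this section $\mathcal I=\emptyset$. We write the constraints as $c(x)=0$, where $c:\mathbb R^n\to\mathbb R^m$ and $m<n$. Let $J(x)$ be the Jacobian and $P(x)$ the orthogonal projector onto $\ker J(x)$.

**Assumption 3.1.** The map $J$ is $H$-Lipschitz, and $c(x_0)=0$. There are $\delta,\sigma>0$ such that on $U=\{x:\|c(x)\|\le\delta\}$ we have $J(x)J(x)^T\succeq\sigma^2I$ and $\|\bar g(x)\|\le G$. Moreover, $f(x_0)-\inf_Uf\le\Delta$.

Set $\kappa=H/\sigma$ and $\bar\rho=\rho+2\kappa G$. If there are no constraints, we take $U=\mathbb R^n$, $P=I$ and $H=\kappa=0$. In that case we assume only the last sentence of Assumption 3.1.

Define $q(x,\xi)=P(x)g(x,\xi)$ and $\bar q(x)=P(x)\bar g(x)$. Then $\|\bar q(x)\|=\min_\lambda\|\bar g(x)-J(x)^T\lambda\|$ is the stationarity residual.

### 3.1. Algorithm description

Given $\epsilon>0$, put $\tau=\epsilon/6$ and

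$$
h=\frac\tau{\bar\rho},\qquad K=\Big\lceil\frac{\bar\rho\Delta}{\tau^2}\Big\rceil,\qquad M=\Big\lceil\frac{2G^2}{\tau^2}\Big\rceil,\qquad L=\max\Big\{0,\Big\lceil\log_2\frac G{\sqrt n\,\tau}\Big\rceil\Big\}.
$$

The batch sizes $b_l$, for $0\le l<L$, are given by

$$
S=\sum_{l=0}^{L-1}2^{-l(1-\vartheta)/2},\qquad b=408\,S\,n^{\vartheta/2}\Big(\frac G\tau\Big)^{2-\vartheta},\qquad b_l=\big\lceil b\,2^{l(1+\vartheta)/2}\big\rceil .
$$

At iteration $k$ the method picks $u_k\in\ker J(x_k)$ with $\|u_k\|\le1$ and solves

$$
\underset{d}{\text{minimize}}\ \ -u_k^Td+\frac1{2h}\|d\|^2\qquad\text{subject to}\ \ c(x_k)+J(x_k)d=0.\tag{3.1}
$$

The solution is $d_k=hu_k-J(x_k)^\dagger c(x_k)$, where $\dagger$ denotes the pseudoinverse.

**Algorithm 1.** For $k=0,\dots,K-1$:

1. If $2^L$ divides $k$, let $\hat q_k$ be the average of $q(x_k,\xi)$ over $M$ fresh scenarios.
2. Otherwise, let $2^l$ be the largest power of two dividing $k$. We call $l$ the *level* of $k$. Put $k'=k-2^l$, draw $b_l$ fresh scenarios, and set
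$$\hat q_k=\hat q_{k'}+\frac1{b_l}\sum_{j=1}^{b_l}\big(q(x_k,\xi_j)-q(x_{k'},\xi_j)\big).$$
3. Toss a fair coin. On heads, set $u_k=-P(x_k)\hat q_k/\|P(x_k)\hat q_k\|$, or $u_k=0$ if the denominator vanishes. On tails, draw $u_k$ uniformly from the unit sphere of $\ker J(x_k)$.
4. Solve (3.1) and set $x_{k+1}=x_k+d_k$.

Return $\hat x=x_k$ for an index $k$ drawn uniformly from $\{0,\dots,K-1\}$.

This is a streaming algorithm. It evaluates each scenario at no more than two points and does not use function values.

### 3.2. Complexity analysis

Throughout this subsection Assumptions 2.1, 2.2 and 3.1 hold, and $\epsilon$ is small enough that

$$
\epsilon\le G,\qquad \epsilon^2\le\bar\rho\Delta,\qquad \kappa h\le1,\qquad Hh^2\le\delta.\tag{3.2}
$$

**Lemma 3.2.** For all $k$ we have $\|c(x_k)\|\le Hh^2$, so that $x_k\in U$. Moreover,

$$
\|d_k-hu_k\|\le\kappa h^2,\qquad \|d_k\|^2\le2h^2,\qquad \|P(x_{k+1})-P(x_k)\|\le3\kappa h .
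$$

*Proof.* Suppose $\|c(x_k)\|\le Hh^2$. Then $\|d_k-hu_k\|\le\kappa h^2\le h$. This vector is orthogonal to $u_k$, so $\|d_k\|^2\le2h^2$. The constraint in (3.1) gives $\|c(x_{k+1})\|\le\frac H2\|d_k\|^2\le Hh^2$, which completes the induction.

For $x,y\in U$ we have $(I-P(x))P(y)=J(x)^\dagger(J(x)-J(y))P(y)$, whose norm is at most $\kappa\|x-y\|$. The same bound holds with $x$ and $y$ exchanged. The last claim now follows from $P(x)-P(y)=P(x)(I-P(y))-(I-P(x))P(y)$. ∎

Let $\xi$ be a scenario independent of the run. With expectations over both the run and $\xi$, define

$$
D_k=\mathbb E\,D(x_{k+1},x_k;\xi),\qquad V_k=\mathbb E\|q(x_{k+1},\xi)-q(x_k,\xi)\|.
$$

Also put

$$
e_k=\|\hat q_k-\bar q(x_k)\|,\qquad \bar e^{\,2}=\frac1K\sum_{k=0}^{K-1}\mathbb E\,e_k^2,\qquad \bar V=\frac1K\sum_{k=0}^{K-2}V_k .
$$

These expectations are finite because the iterates are bounded and $f$ is locally Lipschitz. The descent estimate below keeps the nonnegative terms $D_k$, which are usually discarded.

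**Lemma 3.3.** We have

$$
\frac12\,\mathbb E\|\bar q(\hat x)\|+\frac1{Kh}\sum_{k=0}^{K-1}D_k\le2\tau+\bar e .
$$

*Proof.* By (2.1) and Lemma 3.2,

$$
\mathbb Ef(x_{k+1})\le\mathbb Ef(x_k)+h\,\mathbb E[\bar q(x_k)^Tu_k]+\bar\rho h^2-D_k .
$$

On tails, $u_k$ has conditional mean zero. On heads, $\bar q(x_k)^Tu_k\le-\|\bar q(x_k)\|+2e_k$, because $\|P(x_k)\hat q_k-\bar q(x_k)\|\le e_k$. Sum over $k$ and divide by $Kh$. The claim follows from $\Delta/(Kh)\le\tau$, $\bar\rho h=\tau$ and the Cauchy–Schwarz inequality. ∎

The next lemma takes the place of Lipschitz continuity of the gradients.

**Lemma 3.4.** We have $\bar V\le\sqrt n\,(39\tau+12\bar e)$.

*Proof.* Fix $k\le K-2$ and put $w=g(x_{k+1},\xi)-g(x_k,\xi)$. Lemma 2.3 at the points $x_k,x_{k+1},x_{k+2}$, together with Lemma 3.2, gives

$$
h\,w^Tu_{k+1}\le D(x_{k+1},x_k;\xi)+D(x_{k+2},x_{k+1};\xi)+2\rho h^2+\kappa h^2\|w\| .
$$

The right side is nonnegative, so the left side may be replaced by its positive part. If $\kappa>0$, then $\mathbb E\|g(x,\xi)\|\le2G$ on $U$. Hence

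$$
h\,\mathbb E[w^Tu_{k+1}]_+\le D_k+D_{k+1}+2\bar\rho h^2.\tag{3.3}
$$

Let $u$ be uniform on the unit sphere of a subspace of dimension at most $n$, with projector $P$. Write a standard Gaussian vector in this subspace as its length times $u$. The mean length is at most $\sqrt n$, so $\mathbb E|w^Tu|\ge\sqrt{2/(\pi n)}\,\|Pw\|$ for fixed $w$.

Given $\xi$, $x_k$ and $x_{k+1}$, the vector $u_{k+1}$ has this distribution with probability $1/2$. By symmetry,

$$
\mathbb E[w^Tu_{k+1}]_+\ge\frac14\sqrt{\frac2{\pi n}}\ \mathbb E\|P(x_{k+1})w\|\ge\frac{\mathbb E\|P(x_{k+1})w\|}{6\sqrt n}.\tag{3.4}
$$

By Lemma 3.2, $V_k\le\mathbb E\|P(x_{k+1})w\|+6\kappa Gh$, and $6\kappa Gh\le3\tau$. Thus (3.3) and (3.4) yield

$$
V_k\le\frac{6\sqrt n}h(D_k+D_{k+1})+15\sqrt n\,\tau .
$$

Sum over $k$ and apply Lemma 3.3. ∎

**Lemma 3.5.** We have $\bar e\le\tau$.

*Proof.* If $L=0$, then $\bar e^{\,2}\le G^2/M\le\tau^2/2$. Now let $L\ge1$.

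Let $\zeta_k$ be the sample average formed at iteration $k$, minus its conditional mean. These vectors are martingale differences, hence orthogonal in $L^2$. The error $\hat q_k-\bar q(x_k)$ equals $\zeta_k+\zeta_{k'}+\zeta_{k''}+\cdots$, where the chain ends at a multiple of $2^L$. An index $i$ of level $l$ occurs in the chain of $k$ exactly when $i\le k<i+2^l$. Therefore

$$
K\bar e^{\,2}\le\frac{KG^2}M+\sum_{l=0}^{L-1}2^l\sum_{k<K\text{ of level }l}\mathbb E\|\zeta_k\|^2.\tag{3.5}
$$

For $k$ of level $l$, let $X=\|q(x_k,\xi)-q(x_{k'},\xi)-\bar q(x_k)+\bar q(x_{k'})\|$. Then $\mathbb E\|\zeta_k\|^2=\mathbb EX^2/b_l$. The triangle inequality gives $\|X\|_{L^p}\le2G$ and $\mathbb EX\le2\sum_{j=k'}^{k-1}V_j$. By Hölder's inequality,

$$
\mathbb EX^2\le(\mathbb EX)^\vartheta\,\|X\|_{L^p}^{2-\vartheta}\le4G^{2-\vartheta}\Big(\sum_{j=k'}^{k-1}V_j\Big)^\vartheta .
$$

There are at most $K/2^l$ indices of level $l$, and their intervals $[k',k)$ are disjoint. By concavity of $a\mapsto a^\vartheta$, level $l$ contributes to (3.5) at most

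$$
\frac{2^l}{b_l}\,4G^{2-\vartheta}\Big(\frac K{2^l}\Big)^{1-\vartheta}(K\bar V)^\vartheta\le\frac{4KG^{2-\vartheta}\bar V^\vartheta}{b}\,2^{-l(1-\vartheta)/2}.
$$

Thus $\bar e^{\,2}\le\tau^2/2+4SG^{2-\vartheta}\bar V^\vartheta/b$.

Suppose $\bar e>\tau$. Lemma 3.4 then gives $\bar V\le51\sqrt n\,\bar e$. By the choice of $b$,

$$
\bar e^{\,2}\le\tfrac12\tau^2+\tfrac12\tau^{2-\vartheta}\bar e^{\,\vartheta}<\bar e^{\,2},
$$

a contradiction. ∎

**Theorem 3.6.** Under Assumptions 2.1, 2.2, 3.1 and condition (3.2), Algorithm 1 returns a point with

$$
\mathbb E\|P(\hat x)\bar g(\hat x)\|\le\epsilon,\qquad \|c(\hat x)\|\le H\epsilon^2/(36\bar\rho^2).
$$

It makes at most $C\min\{p,\mathcal L\}^2\,\mathcal N_p$ oracle calls, with $\bar\rho$ in place of $\rho$ in the definition of $T$.

*Proof.* The two estimates follow from Lemmas 3.2, 3.3 and 3.5. It remains to count the calls. Note that $K\le CT$.

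If $L=0$, then $\Gamma\le\sqrt n$ and the cost is $KM\le CT\Gamma^2\le C\mathcal N_p$.

If $L\ge1$, then $\sqrt n<6\Gamma$. Step 1 costs at most

$$
M+KM2^{-L}\le C(\Gamma^2+T\Gamma\sqrt n)\le C\mathcal N_p .
$$

Step 2 costs at most $\sum_l2b_lK2^{-l}\le4KbS\le CS^2\mathcal N_p$. Finally, $S\le L\le C\mathcal L$, and summing the geometric series gives $S\le4(p-1)$. ∎

**Remark 3.7.** The number $n$ enters the algorithm and the proof only as an upper bound on $\dim\ker J(x)$.

## 4. Inequality constraints

We now treat the full problem (1.1). As in [19], we use the linear independence constraint qualification (LICQ).

**Assumption 4.1.** We have $|\mathcal E|<n$, and LICQ holds at every point of $\Omega$. For some $\delta_0>0$, the set $\{x:v(x)\le\delta_0\}$ is bounded and $\|\bar g\|\le G$ on it. Moreover, $x_0\in\Omega$ and $f(x_0)-\min_\Omega f\le\Delta$, where $\Delta>0$.

Squared slack variables turn inequalities into equalities, but they create stationary points whose multipliers have the wrong sign. Within the upper-$\mathcal C^2$ class these points can be removed at no cost in curvature. For $\mu>0$, consider

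$$
\underset{x,y}{\text{minimize}}\ \ f(x)-\mu\|y\|_1\qquad\text{subject to}\ \ c_i(x)=0\ (i\in\mathcal E),\quad c_i(x)-y_i^2=0\ (i\in\mathcal I).\tag{4.1}
$$

We use the subgradient $(g(x,\xi),-\mu s(y))$, where $s_i(y)=1$ if $y_i\ge0$ and $s_i(y)=-1$ otherwise. The added term is concave and deterministic. Assumptions 2.1 and 2.2 therefore hold with unchanged constants.

**Theorem 4.2.** Let Assumptions 2.1, 2.2 and 4.1 hold, and let $\epsilon$ be sufficiently small. For a suitable $\mu$, Algorithm 1 applied to (4.1) returns an $\epsilon$-KKT point of (1.1) with probability at least $3/4$. It makes at most $C_c\min\{p,\mathcal L\}^2\mathcal N_p$ oracle calls, with $\rho+G$ in place of $\rho$. The constant $C_c$ depends only on the constraint functions.

*Proof.* Let $\tilde c$ be the constraint map of (4.1). Its Jacobian $\tilde J$ is Lipschitz. Suppose $\tilde c(x,y)=0$ and $\tilde J^T\lambda=0$. Then $\lambda_iy_i=0$ for $i\in\mathcal I$, so the multipliers of the inactive constraints vanish, and LICQ gives $\lambda=0$.

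Since $v(x)\le\|\tilde c(x,y)\|_1$, the set $\tilde U=\{\|\tilde c\|\le\delta\}$ is compact for small $\delta$. By compactness, for small $\delta$ there are $\sigma>0$ and $Y\ge1$ such that $\tilde J\tilde J^T\succeq\sigma^2I$ and $\|y\|_\infty\le Y$ on $\tilde U$. These constants depend only on the constraints.

Put $\mu=\epsilon/Y$, and start from $x_0$ with $y_i=\sqrt{c_i(x_0)}$. By continuity, after reducing $\delta$, Assumption 3.1 holds for all small $\epsilon$ with $2G$ and $2\Delta$ in place of $G$ and $\Delta$. Run Algorithm 1 with tolerance $\mu/8$. Since $\dim\ker\tilde J\le n$, Theorem 3.6 and Remark 3.7 give the stated cost.

By Markov's inequality, the residual at the output $(x,y)$ is at most $\mu/2$ with probability at least $3/4$. On this event, the least-squares multiplier $\lambda$ satisfies $\|\lambda\|\le2G/\sigma$ and

$$
\Big\|\bar g(x)-\sum_i\lambda_i\nabla c_i(x)\Big\|\le\frac\mu2,\qquad |2\lambda_iy_i-\mu s_i(y)|\le\frac\mu2\quad(i\in\mathcal I).
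$$

The second inequality says that $\mu/4\le\lambda_i|y_i|\le3\mu/4$. Hence $\lambda_i>0$ and $\lambda_iy_i^2\le3\epsilon/4$. Since $\|\tilde c(x,y)\|=O(\epsilon^2)$, all the conditions in (2.2) hold for small $\epsilon$. ∎

## 5. Lower bounds

In this section there are no constraints, and the symbols introduced in Sections 3 and 4 are reassigned.

**Theorem 5.1.** There is an absolute constant $C_1$ with the following property. Let $T\ge8$, $\Gamma^2\ge C_1\mathcal L$ and $n\ge C_1\mathcal L^2$. Suppose an algorithm makes at most $Q$ oracle calls. Suppose also that it achieves $\mathbb E\|\bar g(\hat x)\|\le\epsilon$ on every problem on $\mathbb R^n$ that satisfies Assumptions 2.1, 2.2 and $f(0)-\inf f\le\Delta$.

(i) If the algorithm is streaming, then $Q\ge\mathcal N_p/C_1$.

(ii) If it is unrestricted, then $Q\ge\mathcal N_\infty/C_1$. This holds even if it only has to succeed on problems with $p=\infty$ and at most $\Gamma^2$ equally likely scenarios.

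The hard problems are twice continuously differentiable, so the result does not depend on a choice of subdifferential. They force the algorithm to discover a long sequence of secret sign vectors, one after another. The variables that store these vectors are reused, which keeps the dimension small.

### 5.1. The objective

Write $\langle y\rangle=(1+\|y\|^2)^{1/2}$. Fix three $C^2$ functions on $\mathbb R$:

- $\chi$ is odd and nondecreasing, with $\chi(y)=y$ on $[-3,3]$ and $\chi=4$ on $[5,\infty)$;
- $\omega$ is even and convex, with $\omega=0$ on $[-2,2]$ and $\omega'=1$ on $[3,\infty)$;
- $\gamma$ is nondecreasing, with $\gamma=0$ on $(-\infty,\frac12]$ and $\gamma=1$ on $[1,\infty)$.

Let $L\ge1$ and $d\ge d'\ge12L$ be integers. The variable $x$ consists of a *clock* $t\in\mathbb R$, a *pointer* $u\in\mathbb R^{d'}$, and blocks called *registers*.

**The tour.** Traverse the complete binary tree of height $L$ depth first, starting and ending at the root. Each leaf is visited once and every other vertex three times. Number the visits $\nu=1,\dots,M$, where $M=2^{L+2}-3$. We also call a visit to a leaf a *leaf*.

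Let $\ell_\nu$ be the height of the vertex at visit $\nu$, and let $\ell_0=L$. Put

$$
r_\nu=2^{\ell_\nu/2},\qquad \tau_\nu=r_\nu^{3/2}.
$$

Both change by a factor less than two between consecutive indices. If $\nu$ is not a visit to the root, let $\nu^+$ be the first later visit to the parent of its vertex.

**The clock.** Let $t_0=0$ and $t_{\nu+1}=t_\nu+\tau_\nu$. Define a partition of unity $\varphi_0,\dots,\varphi_{M+1}$ by

$$
\varphi_{\nu+1}(t)=\gamma\big((t-t_\nu)/\tau_\nu\big),\qquad\varphi_\nu(t)=1-\varphi_{\nu+1}(t)\qquad(t_\nu\le t\le t_{\nu+1}),
$$

with $\varphi_0=1$ for $t\le0$ and $\varphi_{M+1}=1$ for $t\ge t_{M+1}$. For $0\le\nu\le M$, put $\psi_\nu=\tau_\nu(\varphi_\nu+\varphi_{\nu+1})$.

For $1\le\nu\le M$, let $a_\nu=\int\varphi_\nu\in[\tau_\nu/2,3\tau_\nu]$, and define recursively

$$
W_\nu=2a_\nu+\sum_{\mu:\ \mu^+=\nu}W_\mu,\qquad w_\nu(t)=W_\nu\int_{-\infty}^t\Big(\frac{\varphi_\nu}{a_\nu}-\frac{\varphi_{\nu^+}}{a_{\nu^+}}\Big).
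$$

The term with $\nu^+$ is omitted at the root. Otherwise the integrand is first nonnegative, then nonpositive, and has integral zero. Hence $0\le w_\nu\le W_\nu$ in all cases.

Unfolding the recursion counts each visit in the subtree at most once. Therefore $W_\nu\le18\sum_{j\le\ell_\nu}2^{\ell_\nu-j}2^{3j/4}\le Cr_\nu^2$, and

$$
w_\nu+\psi_\nu\le Cr_\nu^2,\qquad W_\nu/a_\nu+|w_\nu'|\le Cr_\nu^{1/2},\qquad |w_\nu''|+|\psi_\nu'|+|\psi_\nu''|\le C.\tag{5.1}
$$

**The registers.** Assign a register to each visit according to three things: the height of its vertex, whether that vertex is a left or right child, and whether this is the first, second or third visit to it. The root counts as a left child. The two registers of height zero have dimension $d$, and the others have dimension $d'$. Thus $x$ has at most $1+2d+(6L+1)d'$ coordinates.

Let $I_\nu=(t_{\nu-2},t_{\nu^++1})$, and let $I_\nu=\mathbb R$ at the root. The functions $w_\nu,\psi_{\nu-1},\psi_\nu$ vanish outside $I_\nu$. If $\nu<\mu$ share a register, their vertices have distinct parents of equal height, so $\mu\ge\nu^++3$. Consequently,

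$$
I_\nu\cap I_\mu=\emptyset\quad\text{whenever $\nu\ne\mu$ share a register.}\tag{5.2}
$$

For a register $z\in\mathbb R^k$ of height $\ell$, put $r=2^{\ell/2}$ and use the scaled coordinates $y=\sqrt k\,z/r$. Let $\Psi$ be the sum of $\frac{r^2}k\sum_i\omega(y_i)$ over all registers.

Each visit $\nu$ has a *secret* $\sigma_\nu\in\{\pm1\}^k$, where $k$ is the dimension of its register. With $y_\nu$ the scaled coordinates of that register, define

$$
s_\nu=\frac1k\sum_{i=1}^k\sigma_{\nu,i}\,\chi(y_{\nu,i})\in[-4,4],\qquad m_\nu=\gamma(s_\nu),
$$

and set $m_0\equiv1$ and $m_{M+1}\equiv0$. The gradients of $s_\nu$ and $m_\nu$ have norm at most $C/r_\nu$. Their Hessians have norm at most $C/r_\nu^2$.

**The pointer.** Choose unit vectors $e_\nu\in\mathbb R^{d'}$, one for each leaf, with pairwise inner products at most $1/2$. Normalized random sign vectors have this property with positive probability, by Hoeffding's inequality and $4^Le^{-d'/8}<1$. Put

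$$
\Pi(t)=\sum_{\text{leaves }\nu}(\varphi_{\nu-1}+\varphi_\nu)(t)\,e_\nu,\qquad
\lambda_\nu=\begin{cases}\tau_{\nu-1}\,\gamma(2-10\|u-e_\nu\|)&\text{if $\nu$ is a leaf},\\ \psi_{\nu-1}(t)&\text{otherwise}.\end{cases}
$$

The coefficients in $\Pi$ sum to at most one, and $\|\Pi'\|,\|\Pi''\|\le C$. The functions $\lambda_\nu$ of the leaves have disjoint supports contained in $\{\|u\|<2\}$.

For a constant $\eta\in(0,1]$, the objective is

$$
f(x)=\int_0^t(1-2\varphi_0)+\Psi+\langle u-\Pi(t)\rangle-\sum_{\nu=1}^Mw_\nu m_\nu-\eta\sum_{\nu=1}^M(\lambda_\nu m_{\nu-1}+\psi_\nu m_{\nu+1})(4+s_\nu).\tag{5.3}
$$

The first sum rewards advancing the clock when the current register matches its secret. The second sum lets a matching register pull the registers of the neighboring visits toward their secrets.

**Lemma 5.2.** We have $f(0)-\inf f\le C2^L$ and $\|\nabla^2f\|\le C$.

*Proof.* By (5.2), at any $t$ each register occurs in at most one nonzero term of the first sum. By (5.1), this sum is at most $C\sum_{\ell\le L}2^\ell$, and its Hessian in the registers is block diagonal with bounded blocks. At most eight of its terms have nonzero derivatives involving $t$, and their second derivatives are bounded by (5.1).

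At any point, only a bounded number of terms contribute to the second sum. Each is at most $C2^L$ and has a bounded Hessian. The three remaining terms of (5.3) have bounded Hessians, and their sum is at least $1-\tau_0$. Finally, $f(0)\le1$. ∎

**Lemma 5.3.** There are absolute constants $0<\epsilon_0\le\eta\le1$ such that $\|\nabla f(x)\|>\epsilon_0$ whenever $s_M(x)\le1/2$.

*Proof.* Suppose that $\|\nabla f(x)\|\le\epsilon_0\le\eta$ and $m_M=0$. The constants $C$ below do not depend on $\eta$ or $\epsilon_0$.

*Step 1: the pointer.* The $u$-gradient of the second sum in (5.3), with its factor $\eta$, has norm at most $C\eta$. So the $u$-gradient of $\langle u-\Pi(t)\rangle$ also has norm at most $C\eta$. For small $\eta$, this gives $\|u-\Pi(t)\|\le1/10$ and $|\partial_t\langle u-\Pi(t)\rangle|\le C\eta$.

Let $\nu$ be a leaf. On $[t_{\nu-1},t_\nu]$ we have $\Pi(t)=e_\nu$. If $\psi_{\nu-1}(t)=0$, then $e_\nu^T\Pi(t)\le1/2$, so $\|\Pi(t)-e_\nu\|\ge1/2$. Hence every visit, leaf or not, satisfies

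$$
\lambda_\nu=\tau_{\nu-1}\ \text{ if }t\in[t_{\nu-1},t_\nu],\qquad \lambda_\nu=0\ \text{ if }\psi_{\nu-1}(t)=0.\tag{5.4}
$$

*Step 2: the registers.* Regard (5.3) as an expression in $s_1,\dots,s_M$, and put $A_\nu=-\partial f/\partial s_\nu$. Since $\gamma'\ge0$ and all factors in the two sums are nonnegative,

$$
A_\nu\ge\eta(\lambda_\nu m_{\nu-1}+\psi_\nu m_{\nu+1})\ge0 .
$$

By (5.4), $A_\nu=0$ when $t\notin I_\nu$.

Let $t\in I_\nu$, and let $z\in\mathbb R^k$ be the register of $\nu$. By (5.2),

$$
\sqrt k\,\sigma_{\nu,i}\,\frac{\partial f}{\partial z_i}=-\frac{A_\nu}{r_\nu}\chi'(y_{\nu,i})+r_\nu\,\omega'(\sigma_{\nu,i}y_{\nu,i}).
$$

The right side is at most $-\min\{A_\nu/r_\nu,r_\nu\}$ for every $i$ with $\sigma_{\nu,i}y_{\nu,i}\le2$. If these indices form a fraction $\phi$ of the total, then $s_\nu\ge2-6\phi$.

So $m_\nu<1$ forces $\phi>1/6$, and then $\min\{A_\nu/r_\nu,r_\nu\}\le3\epsilon_0$. Since $r_\nu\ge1$, for $\epsilon_0<1/3$ we conclude that

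$$
m_\nu<1\quad\Longrightarrow\quad\lambda_\nu m_{\nu-1}+\psi_\nu m_{\nu+1}\le3\epsilon_0r_\nu/\eta\qquad(1\le\nu\le M).\tag{5.5}
$$

*Step 3: the clock.* By Step 1 and (5.1), $\partial_tf$ differs by at most $C\eta$ from $\sum_{\nu=0}^{M+1}\varphi_\nu S_\nu$. Here $S_0=-1$, $S_{M+1}=1$, and

$$
S_\nu=1-\frac1{a_\nu}\Big(W_\nu m_\nu-\sum_{\mu:\ \mu^+=\nu}W_\mu m_\mu\Big)\qquad(1\le\nu\le M).
$$

Fix $\eta$ small enough for Step 1 and such that this difference is at most $1/4$. By the definition of $W_\nu$, we have $S_\nu\le-1$ if $m_\nu=1$. By (5.1), we always have $S_\nu\ge1-Cr_\nu^{1/2}m_\nu$.

Let $t\in[t_\nu,t_{\nu+1}]$, and put $\beta=5\epsilon_0r_\nu^{-1/2}/\eta$. For small $\epsilon_0$ we have $\beta<1$. By (5.4) and (5.5), if one of $m_\nu,m_{\nu+1}$ is less than one, then the other is at most $\beta$. For $\nu=0$ this uses $m_0=1$, and for $\nu=M$ it uses $m_M=0$.

So either both equal one, or both are at most $\beta$. In the first case, $S_\nu,S_{\nu+1}\le-1$. In the second, $S_\nu,S_{\nu+1}\ge1-C\epsilon_0/\eta\ge1/2$ for small $\epsilon_0$. In either case $|\partial_tf|\ge1/4$.

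The same bound holds outside $[t_0,t_{M+1}]$, where $\varphi_0=1$ or $\varphi_{M+1}=1$. This is a contradiction once $\epsilon_0<1/4$. ∎

### 5.2. The scenarios

Let $R\ge1$ be an integer. A *row with sign* $\sigma\in\{\pm1\}$ is a vector in $\{\pm1\}^{R^2}$ whose entries sum to $R\sigma$. Such vectors exist because $R^2\equiv R\pmod 2$. For each leaf $\nu$ and each $i\le d$, fix a row $(\theta_{\nu,i,j})_{j\le R^2}$ with sign $\sigma_{\nu,i}$.

Let $\xi=(i,j)$ be uniform on $\{1,\dots,d\}\times\{1,\dots,R^2\}$. Define the convex functions

$$
\Theta_i=\langle u\rangle+\sum_{\text{registers of height }1}\frac1{d'}\sum_{i'=1}^{d'}\langle y_{i'}\rangle+\sum_{\text{registers of height }0}\langle y_i\rangle .
$$

For a constant $\Lambda>0$, put

$$
\Xi(x,\xi)=-\eta R\sum_{\text{leaves }\nu}\lambda_\nu m_{\nu-1}\,\theta_{\nu,i,j}\,\chi(y_{\nu,i})-\Lambda R\,\Theta_i,\tag{5.6}
$$

$$
F^0(x)=f(x)+\eta\sum_{\text{leaves }\nu}\lambda_\nu m_{\nu-1}s_\nu+\frac{\Lambda R}d\sum_{i=1}^d\Theta_i.\tag{5.7}
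$$

The mean of $R\,\theta_{\nu,i,j}\chi(y_{\nu,i})$ over $\xi$ is $s_\nu$. Therefore $f=F^0+\mathbb E\,\Xi(\cdot,\xi)$.

**Lemma 5.4.** For a sufficiently large absolute constant $\Lambda$, each $\Xi(\cdot,\xi)$ is concave. Moreover, $\|\nabla\Xi\|\le CR\sqrt d$ and $\|\nabla^2F^0\|\le CR$.

*Proof.* Let dots denote derivatives along a line, and put

$$
E=\|\dot u\|^2+\sum_{\text{height }1}\frac1{d'}\sum_{i'}\dot y_{i'}^2\,\mathbf 1_{|y_{i'}|\le5}+\sum_{\text{height }0}\dot y_i^2\,\mathbf 1_{|y_i|\le5}.
$$

At any point, at most one leaf contributes to the sum in (5.6), and none does if $\|u\|\ge2$. The visit preceding a leaf has height one. So each of the factors $\lambda_\nu$, $m_{\nu-1}$ and $\chi(y_{\nu,i})$ is bounded by $C$, with first derivative bounded by $C\sqrt E$ and second derivative bounded by $CE$. For $m_{\nu-1}$ this uses the Cauchy–Schwarz inequality.

The second derivative of the sum is therefore bounded by $CE$. On the other hand, $\ddot\Theta_i\ge26^{-3/2}E$ when $\|u\|\le2$. This proves concavity for large $\Lambda$.

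The other two bounds follow by differentiation. At height zero $y_i=\sqrt d\,z_i$, so $\chi(y_i)$ and $\langle y_i\rangle$ have gradients of norm at most $C\sqrt d$. The average $\frac1d\sum_i\langle y_i\rangle$ has a Hessian of norm at most one. All other factors have bounded first and second derivatives. ∎

### 5.3. The information in an oracle call

From now on the secrets are independent and uniformly distributed. Given the secrets, the rows are independent, each uniform among the rows with the prescribed sign. Put $\delta=10^{-4}$ and $J=\lfloor\delta R^2\rfloor$.

The entries of a row are exchangeable. A procedure that reads entries adaptively may therefore be assumed to read each row from left to right.

**Lemma 5.5.** (i) The laws of the first $J$ entries of a row under the two signs have total variation distance at most $0.034$.

(ii) Take $d$ independent rows with independent uniform signs $\sigma_i$. Suppose a procedure reads at most $\delta^2dR^2$ entries and outputs $w\in[-4,4]^d$. Then

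$$
\mathbb P\Big(\frac1d\sum_i\sigma_iw_i>\frac12\Big)\le2e^{-d/800}.
$$

*Proof.* (i) We may assume $J\ge1$, so that $R\ge100$. Given $j<J$ entries with sum $\Sigma$, the next entry has mean $\mu_\pm=(\pm R-\Sigma)/(R^2-j)$. These means lie in $[-\frac12,\frac12]$ and differ by at most $4/R$.

The Kullback–Leibler divergence between the two conditional laws is at most their $\chi^2$-divergence, which equals $(\mu_+-\mu_-)^2/(1-\mu_-^2)\le22/R^2$. The chain rule and Pinsker's inequality bound the distance by $\sqrt{11\delta}<0.034$.

(ii) Reveal the first $J$ entries of every row at the start. Reveal a whole row as soon as the procedure asks for a further entry of it. This requires more than $\delta R^2$ reads from that row, so at most $\delta d$ rows are fully revealed.

Given everything revealed, the signs of the remaining rows are independent. Their means are $b_i=\mathbb E[\sigma_i\mid\text{first $J$ entries of row }i]$.

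The variables $|b_1|,\dots,|b_d|$ are independent and lie in $[0,1]$. Their common mean is the distance in (i). By Hoeffding's inequality, their average exceeds $0.06$ with probability at most $e^{-d/800}$.

Otherwise, $\frac1d\sum_i\sigma_iw_i$ has conditional mean at most $4(0.06+\delta)<1/4$. By Hoeffding's inequality again, it then exceeds $1/2$ with conditional probability at most $e^{-d/512}$. ∎

Now consider an algorithm that names finitely many points in each round. In a *free* round it receives the values and gradients of $F^0$ at these points. In a *paid* round it also names one scenario $\xi$, and receives in addition the values and gradients of $\Xi(\cdot,\xi)$. Put $B=\lfloor\delta^2dR^2\rfloor$, and assume $B\ge1$.

**Lemma 5.6.** Suppose the algorithm names at most $Q_0$ points and uses at most $2^LB$ paid rounds. If $d'\ge800\log(8M(Q_0+1))$, then its output satisfies $\|\nabla f(\hat x)\|>\epsilon_0$ with probability at least $3/4$.

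*Proof.* Fix the algorithm's own randomness. We run it against a modified oracle that keeps a current leaf $\nu^*$. This starts at the first leaf and moves to the next one, if there is one, after every $B$ paid rounds. The modified oracle uses (5.3), (5.6) and (5.7) with $m_\nu$ replaced by zero for all $\nu\ge\nu^*$.

After this replacement, $F^0$ depends only on the secrets of visits before $\nu^*$. Indeed, the one remaining occurrence of $s_{\nu^*}$ in (5.3) is cancelled in (5.7). The function $\Xi(\cdot,(i,j))$ depends only on the data of earlier visits and on the single entry $\theta_{\nu^*,i,j}$.

Fix a visit $\nu$ and condition on the data of all other visits. As long as $\nu^*\le\nu$, the answers depend on the data of $\nu$ through at most $B$ entries, and through none if $\nu$ is not a leaf.

Now fix the index of a named point, counting the output as the last one. Consider the event that this point is named while $\nu^*\le\nu$ and has $s_\nu>1/2$. Its probability is at most $2e^{-d'/800}$. For a leaf this follows from Lemma 5.5(ii), and otherwise from Hoeffding's inequality. By a union bound, with probability at least $3/4$ no such event occurs for any visit or any point.

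In that case, $m_\nu$ and $\nabla m_\nu$ vanish at each named point for all $\nu\ge\nu^*$. The modified answers are then the true answers, so by induction the two runs coincide. Since $M$ comes after the last leaf, $s_M(\hat x)\le1/2$, and Lemma 5.3 applies. ∎

### 5.4. Proof of Theorem 5.1

It suffices to bound $Q$ below by a constant multiple of each term in (1.2). We use random problems, and a fixed hard problem then exists by averaging. Unused coordinates of $\mathbb R^n$ do not enter the functions.

*The first term.* Take one row $\theta$ with $R=\lfloor\Gamma/8\rfloor$ and a uniform sign $\sigma$. For $j$ uniform on $\{1,\dots,R^2\}$, let

$$
F(x,j)=\tfrac\rho2x_1^2-4\epsilon R\,\theta_jx_1 .
$$

The noise is bounded by $G$, the gap is $8\epsilon^2/\rho\le\Delta$, and $\|\nabla f(x)\|=|\rho x_1-4\epsilon\sigma|$. At any $x$, the gradient norms for the two signs add up to at least $8\epsilon$. If $Q\le\delta R^2$, Lemma 5.5(i) therefore gives $\mathbb E\|\nabla f(\hat x)\|\ge4\epsilon(1-0.034)>\epsilon$. Hence $Q\ge\Gamma^2/C$ in both models.

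*The second term.* By Lemmas 5.2 and 5.4, there is an absolute constant $C_0\ge1$ with

$$
f(0)-\inf f\le C_02^L,\qquad \|\nabla^2F^0\|\le C_0R,\qquad 2\|\nabla\Xi\|\le C_0R\sqrt d .
$$

Put $\alpha=2\epsilon/\epsilon_0$, $\Gamma'=G/(C_0\alpha)$ and $T'=\rho\Delta/(C_0\alpha)^2$. The last two are constant multiples of $\Gamma$ and $T$. Let $d=\lfloor\min\{n/4,\Gamma'^2\}\rfloor$, and choose $R$ and a probability $q$ as follows:

- in case (i), take $R=1$ and $q=(\sqrt d/\Gamma')^{2-\vartheta}$;
- in case (ii), take $p=\infty$, $R=\lfloor\Gamma'/\sqrt d\rfloor$ and $q=1$.

Since $2-\vartheta=1/(1-1/p)$, in both cases

$$
R\sqrt d\,q^{-(1-1/p)}\le\Gamma',\qquad dR^2/q\le\Gamma'^2.\tag{5.8}
$$

Also, $T'dR/q$ is within an absolute constant factor of the second term of (1.2).

If $T'<2R$, that term is at most $C\Gamma^2$, and we are done. Otherwise, put

$$
L=\lfloor\log_2(T'/R)\rfloor,\qquad Q_0=\Big\lfloor\frac{2^LB}{8q}\Big\rfloor,\qquad d'=\lceil800\log(8M(Q_0+1))\rceil .
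$$

Then $Q_0\le T\Gamma^2$, so $12L\le d'\le C\mathcal L$. For large $C_1$, the hypotheses give $d\ge\max\{d',10^9\}$ and $1+2d+(6L+1)d'\le n$. In particular, $Q_0\ge T'dR/(Cq)$.

Let $Z$ be a Bernoulli variable with mean $q$, independent of $\xi$. With $\varsigma=\alpha C_0R/\rho$, define

$$
F\big(x,(\xi,Z)\big)=\alpha\varsigma\Big(F^0(x/\varsigma)+\frac Zq\,\Xi(x/\varsigma,\xi)\Big),\qquad g=\nabla_xF .
$$

Since $\Xi$ is concave, $\nabla^2F\preceq\rho I$, so Assumption 2.1 holds. By (5.8), the noise has $L^p$ norm at most $\alpha C_0R\sqrt d\,q^{-(1-1/p)}\le G$. The expected objective is $\alpha\varsigma f(x/\varsigma)$, and its gap is at most $(\alpha C_0)^2R2^L/\rho\le\Delta$.

Suppose $Q\le Q_0$. In case (ii), there are $dR^2\le\Gamma^2$ equally likely scenarios. Each call is simulated by one paid round, and $Q_0\le2^LB$.

In case (i), a round with $Z=0$ is simulated by a free round, and a round with $Z=1$ by a paid one. By Markov's inequality, more than $2^LB$ paid rounds occur with probability at most $1/8$. We stop the simulation if that happens.

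In both cases, Lemma 5.6 gives $\|\bar g(\hat x)\|>\alpha\epsilon_0=2\epsilon$ with probability at least $5/8$. This contradicts $\mathbb E\|\bar g(\hat x)\|\le\epsilon$. Hence $Q>Q_0$, which completes the proof. ∎

## 6. Example: regularized two-stage programs

Penalizing the coupling constraints of a two-stage program, as in [20], leads to

$$
F(x,\xi)=f_0(x)+\min_{y\in Y(\xi)}\Big\{r(y,\xi)+\frac\mu2\|Ax-By\|^2\Big\}.
$$

Assume that $\nabla f_0$ is $\rho_0$-Lipschitz, $Y(\xi)$ is nonempty and compact, $r(\cdot,\xi)$ is continuous, and $F$ is measurable and integrable. Let $y(x,\xi)$ be any measurable choice of global minimizer. Assumption 2.1 then holds with

$$
g(x,\xi)=\nabla f_0(x)+\mu A^T(Ax-By(x,\xi)),\qquad \rho=\rho_0+\mu\|A\|^2 .
$$

Assumption 2.2 holds whenever $\max_{y\in Y(\xi)}\|By\|$ belongs to $L^p$.

If the second-stage variables are uniformly bounded and Assumption 4.1 holds, Theorem 4.2 gives an $\epsilon$-KKT point after $O(\sqrt n\,\epsilon^{-3}\log^2(1/\epsilon))$ second-stage solves. The second stage may be nonconvex and have many minimizers, and $\xi$ need not have a density.

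The lower bound also identifies when sampling cannot help. Consider unconstrained problems that satisfy Assumption 2.1 and have at most $N$ equally likely scenarios. With the quadratic model matrix $\rho I$, the method of [20] decreases $f$ by at least $\|\bar g(x_k)\|^2/(2\rho)$ per iteration. It therefore needs $O(NT)$ calls.

Theorem 5.1(ii) with $G=\epsilon\sqrt N$ shows that every algorithm needs $\Omega(NT)$ calls when $T\ge8$ and $n\ge N\ge C_1\mathcal L^2$. In this regime, solving every scenario at every iteration is optimal in the worst case.

## 7. Conclusions

A one-sided quadratic bound on each scenario is enough for variance reduction, and (1.2) gives the resulting sample complexity. With bounded noise, the exponent of $1/\epsilon$ is three, as for smooth problems. The price of the missing lower curvature bound is a factor $\sqrt n$, up to logarithms. Heavier tails raise the exponent for streaming algorithms, and it reaches four when only the variance is bounded.

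Some cases remain open. For $p=\infty$ our bounds differ by a squared logarithm. For finite $p$, we have not determined how much can be gained by revisiting scenarios. The constrained results use LICQ, and we do not know whether the Mangasarian–Fromovitz condition of [20] suffices. Algorithm 1 also requires bounds on the problem constants, and we have not tested it numerically.
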